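# BEYOND GAUSSIAN EMBEDDINGS: BHEP TRAINING PHASE-SEPARATES, SIGREG TRAINING DOES NOT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The SIGReg regularizer of LeJEPA trains embeddings toward an isotropic Gaussian. Its dynamics have been studied through a proxy with the same target, the BHEP statistic, under the assumption that the embeddings stay Gaussian. We drop this assumption, follow the gradient flow of an unconstrained encoder, and prove that the two objectives have opposite outcomes. Start in high dimension from a Gaussian with $m\ge3$ equal leading eigenvalues and sufficiently small remaining eigenvalues $\varepsilon$. Under BHEP the data split permanently into a **core** that collapses near the origin and a **halo** that escapes to infinity. For large $m$ their masses approach $e^{-1/2}\approx61\%$ and $39\%$, while the BHEP loss falls to at most $1/m$. This happens even when the initial law is narrower than the target in every direction. From the same initialization, SIGReg concentrates the embeddings on the correct shell and reaches small loss in rescaled time $O(\log(1/\varepsilon))$. The results give a mechanism for the unexplained non-Gaussianity reported in BHEP training. They also exhibit a failure of the Gaussian-kernel MMD flow at its standard bandwidth, with a Gaussian source and a Gaussian target.

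## 1 INTRODUCTION

Self-supervised learning needs a mechanism that keeps representations from collapsing. LeJEPA (Balestriero & LeCun, 2025) uses SIGReg, which compares random projections of the embeddings with a standard normal. The isotropic Gaussian is the only global minimizer of this loss, but that fact does not say where training goes.

Anonymous (2026) study training through the BHEP statistic, the maximum mean discrepancy (MMD) with a single Gaussian kernel. For linear encoders and Gaussian inputs they find that leading features overshoot and then shrink as later ones emerge. The spectrum descends an *equilibrium ladder* toward isotropy, and the ladders of BHEP and SIGReg are similar.

In that model the embeddings are Gaussian by construction. The same authors' deep networks behave differently. Under BHEP the embeddings become increasingly non-Gaussian and the mean eigenvalue overshoots, far more than under SIGReg. Their Appendix K.2.5 suggests that one bandwidth is too weak to resist non-Gaussianity, and leaves its cause open.

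We therefore ask whether these regularizers make the embeddings Gaussian when the encoder is free to make them anything else. Our contributions are:

- **Phase separation under BHEP.** While the number of active features is small compared with the dimension, BHEP splits the data into a collapsed core and a distant halo. We prove this for every radial initial law whose radius has no atoms (Theorem 1).
- **The separation is permanent.** With at least three leading features, the emergence of the others never repairs it (Theorem 2, our main result). The mean eigenvalue diverges, and for $m\ge16$ so does the radial fourth cumulant.
- **SIGReg Gaussianizes from the same start.** For the exact SIGReg kernel and its MMD-Gauss approximation, the loss becomes small in a time logarithmic in the initialization scale (Theorem 3).

## 2 RELATED WORK

**Learning dynamics and Gaussian regularization.** Simon et al. (2023) derived stepwise learning for linearized Barlow Twins, and Anonymous (2026) treated the coupled eigenvalues of BHEP. We take from the latter the two-group spectrum, the comparison of one bandwidth with a mixture, and the idea that one bandwidth imposes a single radial constraint. The kernel forms of the losses appear in Knop et al. (2020), Rustamov (2021), and Zimmermann et al. (2025). Klindt et al. (2026) allow nonlinear encoders, but study optima rather than trajectories.

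**MMD gradient flows.** Arbel et al. (2019) proved convergence for smooth kernels under a condition on the trajectory. The guarantee of Kang et al. (2026) for adaptive Gaussian kernels is also conditional. On the torus, Chizat et al. (2026) prove global convergence for the Coulomb kernel and local convergence for smoother Sobolev kernels. Rosenzweig et al. (2026) study energy kernels and rule out uniform rates using distant initial data. Lin & Rigollet (2026) prove global convergence to the uniform target on closed manifolds. These results do not determine the outcome for a Gaussian kernel and a Gaussian target. In our result the mass starts inside the target's bulk, and the flow itself expels it.

**Tools.** Entropy is used as a second Lyapunov functional by Cozzi & Santambrogio (2024) and Lin & Rigollet (2026), and Appendix E adapts that idea. Escape of excess mass from a target that is too light is known for the distance kernel on the line (Di Francesco et al., 2014). Our target has full mass, and the deficit comes from the dormant directions. We also borrow Descartes' rule of signs, Newton's shell theorem, and the subharmonic test functions that prove transience of Brownian motion.

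## 3 FROM LINEAR TO UNCONSTRAINED ENCODERS

### 3.1 PRELIMINARY: THE THREE LOSSES

For an embedding $z\in\mathbb R^d$ write
$$x=z/\sqrt d,\qquad r=|x|,\qquad s=r^2/2,\qquad p=e^{-1/2}.$$
The target becomes $\gamma=\mathcal N(0,I_d/d)$, which concentrates near $r=1$. For a second point $y$ we write $r',s'$.

**Definition 1 (Losses).** *For a law $\mu$ of $x$, let $L(\mu)=\iint k(x-y)\,d(\mu-\gamma)(x)\,d(\mu-\gamma)(y)$, where*
$$k_{\rm BHEP}=e^{-r^2/2},\qquad k_{\rm SIGReg}=\mathbb E_\theta\,e^{-d(\theta\cdot x)^2/2},\qquad k_{\text{MMD-Gauss}}=\Big(1+\frac{2d\,r^2}{2d-3}\Big)^{-1/2},$$
*and $\theta$ is uniform on the unit sphere.*

These are the normalized population losses of Anonymous (2026), with their BHEP bandwidth $\beta_{bw}^2=1/d$. For centered $x$ with covariance $\Sigma$, the mean eigenvalue of $z$ is $\bar\lambda=\operatorname{tr}\Sigma$. Its radial fourth cumulant is $\kappa_{\rm rad}=d^2(\operatorname{Var}r^2-2\operatorname{tr}\Sigma^2)$, which vanishes for Gaussians.

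### 3.2 THE TRAINING FLOW

**Definition 2 (Flow).** *With $V=k*\gamma$, each embedding follows*
$$\dot x_t=v_t(x_t),\qquad v_t=-\nabla k*\mu_t+\nabla V,\qquad \mu_t=\operatorname{Law}(x_t).\tag{1}$$

This is the $L^2$ gradient flow of $L/2$ over encoders, or equivalently its Wasserstein gradient flow. One unit of time corresponds to $d$ units of gradient flow in $z$.

The kernels are smooth with bounded derivatives, so the standard theory applies (Dobrushin, 1979; Arbel et al., 2019). There is a unique global solution, transported by diffeomorphisms, and $\mu_t$ depends weakly continuously on $\mu_0$. The flow preserves orthogonal symmetries and support in a linear subspace. It satisfies
$$\frac{d}{dt}L(\mu_t)=-2\int|v_t|^2\,d\mu_t.\tag{2}$$

**Assumptions for dynamics analysis.** Like Anonymous (2026), we use population losses and treat the invariance term as saturated. We replace their Gaussian assumption by symmetry of the initial law.

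**Definition 3 (Initial laws).** *A **rank-$m$ state** is an $O(m)$-invariant law on $\mathbb R^m\subset\mathbb R^d$ whose radius has no atoms. A law is **block-isotropic** if it is invariant under $O(m_1)\times\dots\times O(m_J)$ for some orthogonal splitting of the space with every $m_j\ge3$.*

The main example is the two-group initialization
$$z\sim\mathcal N\big(0,\operatorname{diag}(\lambda I_m,\ \varepsilon I_{d-m})\big),\qquad 0<\lambda\le d/m.\tag{3}$$
It is block-isotropic for $3\le m\le d-3$, and it is a rank-$m$ state when $\varepsilon=0$. It includes small initializations $\varepsilon\ll\lambda\ll1$. For large $d$ it also includes the $m$-th rung of the BHEP ladder.

## 4 LEARNING DYNAMICS OF BHEP

Section 4.1 shows that training leaves the Gaussian family at every rung. Section 4.2 follows the flow while the remaining features are dormant. Section 4.3 shows that their emergence does not undo the result.

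### 4.1 WHAT DRIVES THE NON-GAUSSIANITY

For BHEP the pull potential is
$$V(x)=(1+1/d)^{-d/2}\,e^{-s/(1+1/d)}.\tag{4}$$

**Proposition 1.** *Take (3) with $\varepsilon=0$ and $\lambda>1$. Suppose the covariance has zero derivative at $t=0$, as on the rungs $m<d$ of the ladder. Then $\dot\kappa_{\rm rad}>0$ at $t=0$.*

*Proof.* On $\mathbb R^m$ the velocity is $h(s)x$, where
$$h(s)=c_1e^{-s/(1+\lambda/d)}-c_2e^{-s/(1+1/d)},\qquad c_1,c_2>0.$$
The hypothesis on the covariance gives $\mathbb E[s\,h(s)]=0$. Since $\lambda>1$, the function $h$ changes sign exactly once, from negative to positive, at some $s_0$. Hence $\frac d{dt}\mathbb Es^2=4\,\mathbb E[s(s-s_0)h(s)]>0$. □

Overshoot thus gives the push a longer range than the pull. Short embeddings shrink and long ones grow.

### 4.2 PHASE 1: SEPARATION

As $d\to\infty$, Eq. 4 gives $V\to p\,k$. To leading order, the target acts as a point at the origin with mass only $p$. This limiting problem has very few stationary states.

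**Lemma 1 (At most one shell).** *Let $V=p\,k$. Consider a radial measure on $\mathbb R^m$ of mass at most one whose velocity vanishes on its support. It consists of an atom of mass $q\ge0$ at the origin and at most one sphere.*

*If there is a sphere, with mass $w>0$ and radius $r_*>0$, the radial velocity $F$ vanishes only at $0$ and $r_*$, and $F'(r_*)>0$. For given $(q,w)$, the possible radii $r_*$ are isolated.*

The proof is in Appendix A. Every stationary sphere repels the points around it. Appendix B shows that the deterministic flow can neither remain near these unstable states nor drift among them, which gives the following.

**Theorem 1 (Separation).** *For every $m\ge1$ and $\delta\in(0,1)$ there is $d_0$ with the following property. If $d\ge d_0$, the BHEP flow from any rank-$m$ state satisfies, for all large $t$,*
$$\mu_t(r\le\delta)\le p+\delta,\qquad \mu_t(\delta<r\le1/\delta)\le\delta.\tag{5}$$

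The case $m=1$ is the explosion of a single feature. By continuous dependence, any initial law close enough to a rank-$m$ state stays separated for an arbitrarily long time, with no symmetry assumption.

### 4.3 PHASE 2: NO RETURN

In a full-rank initialization the dormant features can grow, and the target could in principle recover the halo. Its pull, however, decays like a Gaussian, while the halo keeps spreading under its own pressure. In three or more dimensions the spreading wins.

**Lemma 2 (No return).** *For $D\ge3$ and $\eta>0$ there is a radius $R_*(D,\eta)$, independent of $d\ge D$, with the following property. Every BHEP flow that is supported in $\mathbb R^D\subset\mathbb R^d$ and block-isotropic there satisfies*
$$\liminf_{t\to\infty}\mu_t\big(r>t^{1/(4D+9)}\big)\ \ge\ \mu_0\big(r>R_*(D,\eta)\big)-\eta.$$

The proof is in Appendix C. We apply the lemma first with $D=m$ and then with $D=d$ (Appendix D).

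**Theorem 2 (Permanent separation).** *Fix $m\ge3$ and $\delta\in(0,1)$. For all sufficiently large $d$, every rank-$m$ state with $\bar\lambda\le1$ has a weak neighborhood with the following property. For each block-isotropic $\mu_0$ in it, there is*
$$q\in[\,e^{-1/2}-m^{-1/2},\ e^{-1/2}\,]$$
*such that the BHEP flow satisfies, for all large $t$,*
$$\underbrace{\mu_t(r\le\delta)\ge q-\delta}_{\text{core}},\qquad \underbrace{\mu_t\big(r>t^{1/(4d+9)}\big)\ge1-q-\delta}_{\text{halo}},\qquad L_{\rm BHEP}(\mu_t)\le\frac1m.$$
*In particular, this holds for the initialization (3), for every $\lambda\in(0,d/m]$ and all sufficiently small $\varepsilon>0$.*

Both $d$ and $\varepsilon$ are fixed as $t\to\infty$, so the theorem describes a single full-rank trajectory for all large times. For bandwidth $\beta_{bw}^2=b/d$ with fixed $b>0$, the same proofs apply to $x=z\sqrt{b/d}$ and replace $e^{-1/2}$ by $e^{-b/2}$. Tuning $b$ only trades collapse against escape.

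## 5 LEARNING DYNAMICS OF SIGREG

### 5.1 CONVERGENCE TO THE SHELL

For SIGReg and MMD-Gauss, $k\to(1+r^2)^{-1/2}$ and $V\to(2+r^2)^{-1/2}$. The pull is no longer a multiple of the kernel, and the two have the same $1/r$ tail. The first fact prevents a core and the second prevents a halo.

**Theorem 3 (Gaussianization).** *For every $\delta>0$ there are $d_0$ and $C_\delta$ with the following property. Let $d\ge d_0$, let $\mu_0$ be block-isotropic, and suppose that*
$$K=1+\frac1d\,\mathrm{KL}(\mu_0\,\|\,\gamma)+\int r^3\,d\mu_0<\infty.$$
*Then the SIGReg and MMD-Gauss flows satisfy*
$$L(\mu_t)\le\delta,\qquad \mu_t(|r-1|>\delta)\le\delta\qquad\text{for all }t\ge C_\delta K.$$

The proof is in Appendix E. The threshold $d_0$ does not depend on the initial law. For (3) with $0<\varepsilon\le\min(\lambda,\frac12)$ we have $K=O(\log(1/\varepsilon))$. Theorems 2 and 3 therefore apply to the same initialization in the same dimension.

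### 5.2 OBSERVABLE CONSEQUENCES

**Corollary 1.** *Apply Theorem 2 to (3), with $m\ge16$, $\delta$ small, and $d$ large. Along the BHEP flow, $\bar\lambda\to\infty$, $\kappa_{\rm rad}\to\infty$, and $\liminf_t L_{\rm SIGReg}(\mu_t)\ge0.07$.*

The proof is in Appendix F. For comparison, total collapse has SIGReg loss about $0.16$.

Anonymous (2026) report $\kappa_{\rm rad}$ up to about $1200d$ for BHEP under small initialization, usually still growing when training ends. The other two losses reach about $26d$. They also report $\bar\lambda>1.4$ for BHEP, although its ladder approaches $1$ from below. These observations agree qualitatively with our theorems. We ran no experiments. A direct test would be to look for two modes in the histogram of $|z|^2/d$.

## 6 CONCLUSIONS, LIMITATIONS, AND FUTURE WORK

BHEP and SIGReg share a minimizer and have similar dynamics within the Gaussian family. Outside that family, a low-rank stage of training can split the data irreversibly under BHEP, while SIGReg recovers from it. The bandwidth mixture therefore affects the final representation.

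Our encoder is unconstrained, and we omit finite batches, weight decay, and the invariance term. The thresholds on $d$ and $\varepsilon$ come from compactness, so we make no quantitative claim at $d=128$. Permanence and Theorem 3 require block isotropy. Theorem 3 gives a loss that is small for large $d$, rather than exact convergence at fixed $d$. Removing the symmetry, and deciding whether the halo returns when $m\le2$, are natural next steps.

## REFERENCES

Anonymous. Understanding feature learning dynamics of SIGReg via BHEP statistics. Submission to ICLR 2027, 2026.

M. Arbel, A. Korba, A. Salim, and A. Gretton. Maximum mean discrepancy gradient flow. *NeurIPS*, 2019.

R. Balestriero and Y. LeCun. LeJEPA: Provable and scalable self-supervised learning without the heuristics. arXiv:2511.08544, 2025.

L. Chizat, M. Colombo, R. Colombo, and X. Fernández-Real. Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. arXiv:2603.01977, 2026.

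G. Cozzi and F. Santambrogio. Long-time asymptotics of the sliced-Wasserstein flow. arXiv:2405.06313, 2024.

M. Di Francesco, M. Fornasier, J.-C. Hütter, and D. Matthes. Asymptotic behavior of gradient flows driven by nonlocal power repulsion and attraction potentials in one dimension. *SIAM J. Math. Anal.*, 46, 2014.

R. L. Dobrushin. Vlasov equations. *Funct. Anal. Appl.*, 13, 1979.

S. S. Kang, L. Sharrock, X. Cheng, F.-X. Briol, and Z. Chen. A gradient flow perspective on minimum MMD estimation. arXiv:2607.03871, 2026.

D. Klindt, Y. LeCun, and R. Balestriero. When does LeJEPA learn a world model? arXiv:2605.26379, 2026.

S. Knop, P. Spurek, J. Tabor, I. Podolak, M. Mazur, and S. Jastrzębski. Cramer-Wold auto-encoder. *JMLR*, 21, 2020.

Z. Lin and P. Rigollet. Sharp convergence of Wasserstein gradient flows for spectrally nonnegative interaction energies. arXiv:2609.27008, 2026.

M. Rosenzweig, D. Slepčev, and L. Wang. Wasserstein gradient flows of maximum mean discrepancy with energy kernels. arXiv:2608.01182, 2026.

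R. M. Rustamov. Closed-form expressions for maximum mean discrepancy with applications to Wasserstein auto-encoders. *Stat*, 10, 2021.

J. B. Simon, M. Knutins, L. Ziyin, D. Geisz, A. J. Fetterman, and J. Albrecht. On the stepwise nature of self-supervised learning. *ICML*, 2023.

E. Zimmermann, H. Wiltzer, J. Szeto, D. Alvarez-Melis, and L. Mackey. KerJEPA: Kernel discrepancies for Euclidean self-supervised learning. arXiv:2512.19605, 2025.

## A STATIONARY STATES: PROOF OF LEMMA 1

Describe a radial measure on $\mathbb R^m$ by the law $\rho$ of its radius on $[0,\infty]$. Missing mass sits at $\infty$ and exerts no force. We omit it when writing $\rho$.

Let $\nu=m/2$, and let $(\nu)_n$ be the rising factorial. Averaging $k(x-y)$ over the sphere $|y|=r'$ gives
$$\bar k(s,s')=e^{-s-s'}\sum_{n\ge0}\frac{(ss')^n}{n!\,(\nu)_n}.\tag{6}$$
The outward force of this sphere is $-\partial_r\bar k=re^{-s}g(s,s')$, where
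$$g(s,s')=e^{-s'}\sum_{n\ge0}\frac{(ss')^n}{n!\,(\nu)_n}\Big(1-\frac{s'}{\nu+n}\Big).$$
The force is also the spherical average of $k(x-y)\,x\cdot(x-y)/r$, so $g(s,s')>0$ for $s\ge s'$. For $V=pk$ the radial velocity is
$$F_\rho(r)=re^{-s}\big(G(s)-p\big),\qquad G(s)=\int g(s,s')\,d\rho(r').\tag{7}$$

**One sign change.** Fix $s'>0$ and write $g(s,s')-g(s',s')=\sum_n c_ns^n$. For $n\ge1$, the coefficient $c_n$ has the sign of $\nu+n-s'$.

We claim that $c_0<0$. If $s'<\nu+1$, all the other coefficients are positive and the series vanishes at $s'$, which forces $c_0<0$. Otherwise $c_0=e^{-s'}(1-s'/\nu)-g(s',s')<0$.

Hence there is $N\ge1$ with $c_n\le0$ for $n<N$ and $c_n>0$ for $n\ge N$. The function $s^{-N}\sum c_ns^n$ has positive derivative and vanishes at $s'$. It follows that
$$g(s,s')<g(s',s')\ \text{ for }s<s',\qquad \partial_sg(s,s')>0\ \text{ for }s\ge s',\qquad \lim_{s\to\infty}g(s,s')=\infty.\tag{8}$$
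Also $g(s,0)=1$.

**Bounded support.** Suppose the stationary measure $\mu$ charges a compact interval $I\subset(0,\infty)$ of radii. Let $\mu'$ be its restriction to $\{r>R\}$, with $R>\max I$. The total outward force of $\mu'$ on itself is
$$\frac12\iint\Big(\frac xr-\frac y{r'}\Big)\cdot(x-y)\,k(x-y)\,d\mu'\,d\mu'\ \ge\ 0.$$
The remaining mass pushes each point of $\mu'$ outward with force at least $re^{-s}\int_I g\,d\rho$. By (8) and Fatou's lemma, this exceeds the pull $p\,re^{-s}$ once $R$ is large. Stationarity then forces $\mu'=0$.

**One shell.** Now $G$ is entire and tends to infinity, so the support contains finitely many positive radii. Suppose there are at least two, and let $s_1<s_2$ correspond to the largest two. By (8), $g(s_2,s')\ge g(s_1,s')$ for every $s'$ in the support, with strict inequality at $s'=s_2$. This contradicts $G(s_1)=G(s_2)=p$.

So $\rho=q\delta_0+w\delta_{r_*}$, and
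$$q+w\,g(s_*,s_*)=p.\tag{9}$$
Thus $G(s)-p=w\,(g(s,s_*)-g(s_*,s_*))$, and (8) gives the claims about $F$. The solutions of (9) are isolated because $g(s,s)=1-(1+1/\nu)s+O(s^2)$ is analytic and not constant. □

## B SEPARATION: PROOF OF THEOREM 1

Suppose that (5) fails at arbitrarily late times for a sequence of flows with $d_n\to\infty$. By (2) we can shift each time origin so that (5) fails at time $0$ and
$$\int_0^\infty\!\!\int|v^n_t|^2\,d\mu^n_t\,dt\le2^{-n}.$$
Let $\rho^n_t$ be the radial law, $F^n_t$ the radial velocity, and $r_n(u,t)$ the $u$-quantile of $\rho^n_t$. Since the radius has no atoms, $r_n$ is positive and strictly increasing in $u\in(0,1)$. It solves $\partial_tr_n=F^n_t(r_n)$.

For almost every $u$, the sum $\sum_n\int_0^\infty|\partial_tr_n(u,t)|^2dt$ is finite. Accelerations in (1) are bounded uniformly in $n$, so for such $u$
$$\sup_{t\ge0}|\partial_tr_n(u,t)|\to0.$$
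Call these labels *quiet*.

A *limit state* is a weak limit $\rho$ on $[0,\infty]$ of $\rho^n_{t_n}$, along any subsequence and for any times $t_n\ge0$. Along that subsequence, $F^n_{t_n}\to F_\rho$ in $C^1$ on compact intervals. This follows from (4) and the decay of $k$ and its derivatives.

For quiet $u$, every finite limit point of $r_n(u,t_n)$ is therefore a zero of $F_\rho$. Quantile functions converge almost everywhere, so every limit state is stationary and Lemma 1 applies to it.

**Step 1: no limit state has a shell.** Suppose $\rho=q\delta_0+w\delta_{r_*}$ is a limit state with $w,r_*>0$. For this step, pass to the subsequence and shift time so that $t_n=0$.

Choose $0<r_-<r_*<r_+$ so that $r_*$ is the only solution of (9) in $[r_-,r_+]$. Take quiet labels $u_1<u_2$ in $(q,q+w)$. Let $\tau_n\le\infty$ be the first time at which either label leaves $(r_-,r_+)$.

Consider any limit state $\rho'$ taken at times $t_n\le\tau_n$. It gives mass at least $u_2-u_1$ to $[r_-,r_+]$. By Lemma 1, its only shell lies in that interval, and $F_{\rho'}$ is nonzero at $r_-/2$ and at $2r_+$. Hence each quiet label avoids these two radii up to time $\tau_n$, for all large $n$.

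It follows that $\rho'$ has the same masses $q$ and $w$ as $\rho$. By (9), $\rho'=\rho$. Compactness now gives $\rho^n_t\to\rho$ uniformly over $t\le\tau_n$, and so $r_n(u_i,t)\to r_*$ uniformly over these times.

For large $n$ we conclude that $\tau_n=\infty$, and that $(F^n_t)'\ge F_\rho'(r_*)/2>0$ between the two labels at all times. Their positive gap then grows exponentially. This is impossible inside $(r_-,r_+)$.

**Step 2: the core has mass at most $p$.** By Step 1, every limit state has the form $q\delta_0$, with velocity $(q-p)re^{-s}$. Since (5) fails at time $0$, a subsequence of $\rho^n_0$ converges to such a state with $q>p$.

Take a quiet $u\in(p,q)$, and let $\tau_n$ be the first time at which $r_n(u,t)=1$. Every limit state taken at times up to $\tau_n$ has mass at least $u$ in $[0,1]$, and hence at the origin. By $C^1$ convergence and $F^n_t(0)=0$, there is $c>0$ such that, for large $n$,
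$$F^n_t(r)\ge cr\qquad\text{for }r\le1\text{ and }t\le\tau_n.$$
The label $u$ therefore reaches radius $1$ in finite time, with speed at least $c$. This contradicts quietness. □

## C NO RETURN: PROOF OF LEMMA 2

In this appendix, constants depend only on $D$. Eq. 4 gives $|\nabla V|\le2e^{-r^2/8}$ for every $d$. Let $N=16D+32$. For large $R$ define
$$\Phi_R(x)=1-\big(1+(r/R)^N\big)^{-1/(2N)}.$$
Then $\nabla\Phi_R=a(r)x$, where
$$a(r)=\tfrac12R^{-N}r^{N-2}\big(1+(r/R)^N\big)^{-1-1/(2N)}.$$
Direct calculation gives
$$-\tfrac52\le\frac{r\,\partial_ra}{a}\le N,\qquad ar^2\le\min\big(1,\sqrt{R/r}\big),\qquad R\,\partial_R\Phi_R=-ar^2.\tag{10}$$

Put $h=\sqrt a$ and $\zeta=x-y$. For a block-isotropic law $\mu$, write
$$\langle\Psi\rangle=\iint\Psi(x,y)\,h(r)h(r')\,k(\zeta)\,d\mu\,d\mu.$$
We use three functions of the pair $(x,y)$:
$$c=\frac{x\cdot y}{rr'},\qquad W=rr'(1-c^2),\qquad U=\frac{(x\cdot\zeta)(y\cdot\zeta)}{rr'}=c|\zeta|^2-W.$$
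They satisfy $0\le W\le2rr'(1-c)\le|\zeta|^2$ and $|U|\le|\zeta|^2$. The origin carries no weight, since $h(0)=0$.

### C.1 RADIAL AND TANGENTIAL PRESSURE

The kernel $(\frac xr\cdot\nabla_x)(\frac y{r'}\cdot\nabla_y)k=(c-U)k$ is positive semidefinite, so
$$\langle c-U\rangle\ge0.\tag{11}$$

Let $E$ generate rotations in a coordinate plane inside one block. The measure $(h/r)\mu$ is invariant under these rotations. It therefore integrates to zero the function
$$Ex\cdot\nabla_x\big[(Ey\cdot x)\,k\big]=\big[Ex\cdot Ey-(Ex\cdot y)^2\big]k.$$
Sum over all such planes, and write $x^j,y^j$ for the components in block $j$. Lagrange's identity gives $\sum_E(Ex\cdot y)^2\le rr'W$. Also $\sum_EEx\cdot Ey=\sum_j(m_j-1)\,x^j\cdot y^j$. Each kernel $(x^j\cdot y^j)k$ is positive semidefinite and $m_j\ge3$, so
$$\langle W-2c\rangle\ge0.\tag{12}$$

### C.2 THE PUSH INCREASES THE TEST FUNCTION

The push contributes $\frac12\iint Jk\,d\mu\,d\mu$ to $\frac d{dt}\int\Phi_R\,d\mu_t$, where
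$$J=\big(a(r)x-a(r')y\big)\cdot\zeta=\big(ra(r)-r'a(r')\big)(r-r')+\big(a(r)+a(r')\big)rr'(1-c).$$

First consider pairs with $r,r'\ge R^{1/2}$ and $|\zeta|\le R^{1/8}$. By (10), $\partial_r(ra)\ge-\frac32a$, and for large $R$ we have $a\le\frac{16}{15}h(r)h(r')$ between $r$ and $r'$. Hence
$$J\ge h(r)h(r')\big[W-\tfrac85(r-r')^2\big].$$
Moreover, $(r-r')^2\le|\zeta|^2-W=U+(1-c)|\zeta|^2$, and $1-c\le R^{-3/4}$. For large $R$ this gives
$$J\ge h(r)h(r')\Big[(W-2c)+\tfrac85(c-U)+\tfrac14\Big].\tag{13}$$

For every other pair, either $|\zeta|>R^{1/8}$, or both radii are at most $2R^{1/2}$. Both sides of (13) are bounded in absolute value by $C(1+|\zeta|^2)\sup_{[0,\max(r,r')]}a$. In the first case $k$ is superpolynomially small. In the second, this supremum is $O(R^{-N/2})$. After multiplication by $k$, both sides are therefore $O(R^{-N/2})$.

Integrating and using (11) and (12), we obtain
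$$\tfrac12\iint Jk\,d\mu\,d\mu\ \ge\ \tfrac18\langle1\rangle-CR^{-N/2}.\tag{14}$$
The pull contributes at least $-\sup|\nabla\Phi_R||\nabla V|\ge-CR^{-N}$.

### C.3 A MOVING RADIUS

Start the clock at a large time $t_0$ and set $R=t^{4/N}$. Let $H=\int_{r\le R^2}h\,d\mu_t$. Cover the ball of radius $R^2$ by $O(R^{2D})$ unit cubes. The kernel is bounded below within each cube, so Cauchy-Schwarz gives $\langle1\rangle\ge C^{-1}R^{-2D}H^2$.

By (10), $ar^2\le hR^2$ inside this ball and $ar^2\le R^{-1/2}$ outside it. Therefore
$$\frac d{dt}\int\Phi_{R(t)}\,d\mu_t\ \ge\ \frac{H^2}{CR^{2D}}-\frac{R^2H}{t}-\frac{R^{-1/2}}t-\frac C{t^2}\ \ge\ -Ct^{-3/2}-t^{-1-2/N}.$$
The last step minimizes over $H$ and uses $R^{2D+4}=t^{1/2}$.

Choose $t_0$ so that the right side integrates to at least $-\eta/2$ on $[t_0,\infty)$. Choose $R_*$ so that $\Phi_{R(t_0)}\ge1-\eta/2$ for $r>R_*$. Then $\int\Phi_{R(t)}\,d\mu_t$ never falls below the initial mass of $\{r>R_*\}$ minus $\eta$. Since $\Phi_{R(t)}\le1$, and $\Phi_{R(t)}\to0$ uniformly on $\{r\le t^{1/(4D+9)}\}$, the lemma follows. □

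## D PERMANENT SEPARATION: PROOF OF THEOREM 2

### D.1 THE LOSS IN HIGH DIMENSION

Let $M(\mu)=\int e^{-s}d\mu$. By (4) and $\iint k\,d\gamma\,d\gamma\to p^2$,
$$L(\mu)=\big(M(\mu)-p\big)^2+\Gamma(\mu)+o(1),\qquad \Gamma(\mu)=\iint e^{-s-s'}(e^{x\cdot y}-1)\,d\mu\,d\mu,\tag{15}$$
uniformly in $\mu$ as $d\to\infty$. Each power $(x\cdot y)^n$ is positive semidefinite, so $\Gamma\ge0$.

For radial laws on $\mathbb R^m$, Eq. 6 turns the integrand of $\Gamma$ into
$$\sum_{n\ge1}\frac{n!}{(\nu)_n}P_n(s)P_n(s'),\qquad P_n(s)=e^{-s}s^n/n!.$$
Since $\nu>1$, the coefficients decrease from $2/m$ to zero. Also $P_n\le1/e$ for $n\ge1$, and $\sum_n P_n\le1$. Thus $\Gamma\le2/(em)$ on these laws. The series converges uniformly to a continuous function on $[0,\infty]^2$, which vanishes when either argument is $0$ or $\infty$.

### D.2 THE RANK-$m$ FLOW

Fix a small $\eta>0$ depending on $m$ and $\delta$. Take $d$ large enough that the error in (15) is at most $\eta$. Let $\bar\mu_t$ be the flow from the given rank-$m$ state.

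Apply Theorem 1 with a sufficiently small accuracy $\delta'=\delta'(m,\eta)$. At a late time $T_1$, set $q=\min(p,\bar\mu_{T_1}(r\le\delta'))$. Then
$$|M(\bar\mu_{T_1})-q|<\eta,\qquad L(\bar\mu_{T_1})<(p-q)^2+2\eta,\qquad \bar\mu_{T_1}\big(r>R_*(m,\eta)\big)>1-q-\eta.$$
Lemma 2 with $D=m$, together with (2), gives a later time $T_2$ at which
$$L(\bar\mu_{T_2})<(p-q)^2+2\eta,\qquad \bar\mu_{T_2}\big(r>R_*(d,\eta)\big)>1-q-3\eta.\tag{16}$$

Next we bound $q$ from below. Since $\bar\lambda\le1$, Jensen's inequality gives $M(\bar\mu_0)\ge p$. If $M(\bar\mu_{T_1})\ge p$, then $p-q\le\eta$. Otherwise $M=p$ at some earlier time, when $L\le2/(em)+\eta$. By (2) and (15), in either case
$$p-q\le\sqrt{2/(em)+2\eta}+\eta.$$
For small $\eta$ this gives $(p-q)^2+2\eta\le1/m$, and in particular the stated range of $q$.

### D.3 NEARBY FLOWS

Both conditions in (16) are weakly open. They therefore hold at time $T_2$ for every flow $\mu_t$ started in some neighborhood of $\bar\mu_0$. The bound $L(\mu_t)\le1/m$ follows from (2).

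Let $\mu_0$ be block-isotropic and put $R_t=t^{1/(4d+9)}$. Apply Lemma 2 with $D=d$ from time $T_2$. The fixed time shift does not affect the last step of its proof, so
$$\limsup_t\mu_t(r\le R_t)\le q+4\eta.\tag{17}$$
For $t\ge T_2$, Eqs. 15 and 16 give $(M(\mu_t)-p)^2\le(p-q)^2+3\eta$. Hence
$$q-\sqrt{3\eta}\ \le\ M(\mu_t)\ \le\ \mu_t(r\le R_t)-\big(1-e^{-\delta^2/2}\big)\mu_t(\delta<r\le R_t)+e^{-R_t^2/2}.$$
Together with (17), this yields
$$\liminf_t\mu_t(r\le\delta)\ \ge\ q-\sqrt{3\eta}-\frac{4\eta+\sqrt{3\eta}}{1-e^{-\delta^2/2}}.$$
For small enough $\eta$, this and (17) give the core and halo bounds. Finally, (3) is block-isotropic for $d\ge m+3$ and converges weakly to a rank-$m$ state as $\varepsilon\to0$. □

## E GAUSSIANIZATION: PROOF OF THEOREM 3

In this appendix, $C$ denotes an absolute constant and $d\ge6$.

### E.1 THE BANDWIDTH MIXTURE

Both kernels have the form $k=\int e^{-bs}\,\pi_d(db)$ for a probability measure
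$$\pi_d(db)=(2\pi b)^{-1/2}\omega_d(b)\,db.$$
For SIGReg, $b=d\theta_1^2$ and $\omega_d=c_d(1-b/d)_+^{(d-3)/2}$. For MMD-Gauss, $\omega_d=c_de^{-c_d^2b/2}$ with $c_d^2=1-3/(2d)$. In both cases $c_d\to1$, $\omega_d\to e^{-b/2}$, and
$$c_d(1-b)\le\omega_d(b)\le c_de^{-b/4}.$$

Write $\nabla k=-\psi(r)x$ and $\nabla V=-B(r)x$, so that
$$\psi=\int be^{-bs}\,d\pi_d,\qquad B=\int b\,(1+b/d)^{-d/2-1}e^{-bs/(1+b/d)}\,d\pi_d\ \ge\ \int be^{-b}e^{-bs}\,d\pi_d.$$
Substitute $b=Z^2/r^2$ with $Z$ standard normal, and use $\mathbb EZ^2=1$ and $\mathbb EZ^4=3$. This gives
$$r^3\psi(r)\le c_d,\qquad r^3B(r)\ge c_d(1-6/r^2).\tag{18}$$

By dominated convergence, uniformly in $r$,
$$k\to(1+r^2)^{-1/2},\quad \psi\to(1+r^2)^{-3/2},\quad V\to(2+r^2)^{-1/2},\quad B\to(2+r^2)^{-3/2},\tag{19}$$
and $\iint k\,d\gamma\,d\gamma\to3^{-1/2}$. The argument for (15), applied at each bandwidth, gives
$$L(\mu)\ge\int\Big(\int e^{-bs}d\mu-e^{-b/2}\Big)^2\pi_\infty(db)-o(1)\tag{20}$$
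uniformly in $\mu$, where $\pi_\infty$ is the $\chi^2_1$ law.

Fix a horizon $T$. Below, $\mathbb E$ averages over $t$ uniform on $[0,T]$ and, given $t$, over independent $x,y\sim\mu_t$. We have $|v_t|\le C$, so $\int r\,d\mu_T\le K+CT$. Eq. 2 gives
$$\mathbb E|v_t|^2\le C/T.\tag{21}$$

### E.2 ENTROPY FORCES DECORRELATION

Define
$$A(x)=\int\psi(|x-y|)\,d\mu_t(y),\qquad \varphi(x)=r^{-2}\int\psi(|x-y|)\,x\cdot y\,d\mu_t(y).$$
Since $\mu_t$ is symmetric under $y\mapsto-y$,
$$r^2\varphi(x)=\iint be^{-b(s+s')}(x\cdot y)\sinh(b\,x\cdot y)\,d\pi_d\,d\mu_t\ \ge\ \iint b^2e^{-b(s+s')}(x\cdot y)^2\,d\pi_d\,d\mu_t.\tag{22}$$
In particular $\varphi\ge0$. Using $B'\le0$ and $b^2r^2e^{-bs}\le b$, we also have
$$x\cdot v_t/r^2=A-B-\varphi,\qquad \operatorname{div}v_t\ge d(A-B)-C.\tag{23}$$

Identify $\mu_t$ with its density and set
$$S_t=\int\log\big(|\mathbb S^{d-1}|\,r^{d-1}\mu_t(x)\big)\,d\mu_t.$$
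The field $v_t$ is Lipschitz and vanishes at the origin. Along trajectories, the integrand therefore has bounded derivative $-\operatorname{div}v_t+(d-1)\,x\cdot v_t/r^2$. By (23),
$$\dot S_t\le C-(d-1)\int\varphi\,d\mu_t.$$

Gibbs' inequality against the density $e^{-r}/(|\mathbb S^{d-1}|r^{d-1})$ gives $S_t\ge-\int r\,d\mu_t$. The density of $r$ under $\gamma$ is at most $e^{Cd}\min(1,r^{d-1})$. Hence
$$-K\le S_0\le CdK-(d-1)\int\max(-\log r,0)\,d\mu_0.$$
It follows that $S_0\le CdK$ and $\int\log r\,d\mu_0\ge-CK$. Integrating $\dot S_t$ and $\frac d{dt}\log r$ over $[0,T]$ gives
$$\mathbb E\varphi\le C\Big(\frac1d+\frac KT\Big),\qquad \mathbb E\,\frac{x\cdot v_t}{r^2}\le\frac{\log(K+CT)+CK}{T}.\tag{24}$$

### E.3 A SHELL THEOREM EXCLUDES THE HALO

A block-isotropic law is a mixture of uniform laws on centered two-dimensional spheres. To see this, draw $y$ from the law, independent uniformly random isometries $Q_j:\mathbb R^3\to\mathbb R^{m_j}$, and a uniform $\xi\in\mathbb S^2$. The vector $(|y^j|Q_j\xi)_j$ has the original law. Given $y$ and the $Q_j$, it is uniform on such a sphere.

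Let $y$ be uniform on one of these spheres, of radius $r'$, and fix $x\ne0$. Put $\ell=|x-y|$. Then $\ell^2$ is uniform on an interval $[\ell_-^2,\ell_+^2]$ with midpoint $r^2+r'^2$ and half-length at most $2rr'$. Consequently
$$\ell_+\ell_-\ge|r^2-r'^2|,\qquad \ell_++\ell_-\ge2\max(r,r').$$
The mean of $\ell^{-1}$ is $2/(\ell_++\ell_-)$. For $r'<r$, the mean of $\ell^{-3}$ is $2/((\ell_++\ell_-)\ell_+\ell_-)$.

Since $2x\cdot(x-y)=\ell^2+r^2-r'^2$, Eq. 18 gives
$$\psi(\ell)\,x\cdot(x-y)\le\frac{c_d}2\Big(\frac1\ell+\frac{(r^2-r'^2)_+}{\ell^3}\Big).$$
The mean of the right side is at most $\frac{c_d}{2r}(1+\mathbf 1_{r'<r})$. Averaging over the spheres and adding the pull, we obtain
$$r\,x\cdot v_t(x)\le c_d\Big(\frac6{r^2}-\frac12\mu_t(|y|\ge r)\Big).$$
With $Y_t=\mu_t(r>R)$, this implies
$$\frac d{dt}\int(r^3-R^3)_+\,d\mu_t\le3c_d\Big(\frac6{R^2}-\frac{Y_t^2}4\Big).$$
Therefore
$$\mathbb EY_t^2\le24/R^2+CK/T.\tag{25}$$

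### E.4 CONVEXITY EXCLUDES THE CORE

It suffices to consider any sequence of flows and horizons with $d\to\infty$ and $T/K\to\infty$. We show that $L(\mu_T)\to0$ and that $r\to1$ in $\mu_T$-probability.

By (25), the radii $r,r'$ are tight under $\mathbb E$. By (22) and (24), $x\cdot y\to0$ in probability. For a radial law $\rho$ define
$$\Theta_\rho(r)=\int(1+r^2+r'^2)^{-3/2}\,d\rho(r')-(2+r^2)^{-3/2}.$$
Let $\rho_t$ be the radial law of $\mu_t$. Eqs. 19, 23, and 24 give
$$\mathbb E\big|x\cdot v_t/r^2-\Theta_{\rho_t}(r)\big|\to0.$$
Thus $\mathbb E[\min(r,1)|\Theta_{\rho_t}(r)|]\to0$ by (21), and $\limsup\mathbb E\,\Theta_{\rho_t}(r)\le0$ by (24).

The random laws $\rho_t$ are tight. Let $\rho$ be any subsequential limit in distribution, a random probability measure on $[0,\infty)$. The functionals just considered are bounded and continuous. So, almost surely, $\Theta_\rho=0$ at $\rho$-almost every positive radius, and
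$$\mathbb E\int\Theta_\rho\,d\rho\le0.\tag{26}$$

With $w=1/(2+r^2)\in(0,\frac12]$, write
$$\Theta_\rho(r)=w^{3/2}\big(\mathcal H(w)-1\big),\qquad \mathcal H(w)=\int\big(1+w(r'^2-1)\big)^{-3/2}d\rho(r').$$
Suppose $\rho\ne\delta_1$. Then $\mathcal H$ is strictly convex on $[0,\frac12]$ with $\mathcal H(0)=1$, so $\Theta_\rho$ has at most one zero. Hence $\rho=q\delta_0+(1-q)\delta_{r_*}$ for some $r_*>0$.

- If $q=0$, the equation $\Theta_\rho(r_*)=0$ forces $r_*=1$, which was excluded.
- If $0<q<1$, then $\mathcal H=1$ at a point of $(0,\frac12)$. Strict convexity gives $\Theta_\rho(0)>0$.
- If $q=1$, then $\Theta_\rho(0)=1-2^{-3/2}>0$.

So $\int\Theta_\rho\,d\rho$ is positive unless $\rho=\delta_1$, where it is zero. Eq. 26 forces $\rho=\delta_1$ almost surely.

We have shown that $r,r'\to1$ and $x\cdot y\to0$ in probability. By (2) and (19),
$$L(\mu_T)\le\mathbb EL(\mu_t)\to3^{-1/2}-2\cdot3^{-1/2}+3^{-1/2}=0.$$
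By (20), every limit on $[0,\infty]$ of the law of $s$ under $\mu_T$ has Laplace transform $e^{-b/2}$. Hence $r\to1$ in $\mu_T$-probability. □

## F PROOF OF COROLLARY 1

The halo bound gives $\operatorname{tr}\Sigma\to\infty$. For $d\ge2m$, symmetry gives $\operatorname{tr}\Sigma^2\le(\operatorname{tr}\Sigma)^2/m$. For large $t$, the core bound gives $\operatorname{Var}r^2\ge(q-\delta)(\operatorname{tr}\Sigma-\delta^2)^2$. If $m\ge16$ and $\delta\le0.1$, then $q-\delta>\frac14>\frac2m$, so $\kappa_{\rm rad}\to\infty$.

For each $b>0$, every limit point of $\int e^{-bs}d\mu_t$ is within $C(1+b)\delta$ of $q$. By (20) and Fatou's lemma, $\liminf_tL_{\rm SIGReg}(\mu_t)$ is at least
$$\min_{q'}\int(q'-e^{-b/2})^2\,d\pi_\infty=3^{-1/2}-\tfrac12>0.077,$$
up to an error that vanishes as $\delta\to0$ and $d\to\infty$. □
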